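# Feedback in Dynamic Contests: The Case of Private Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players with independent private values in $(0,1]$ bid over several stages of an all-pay auction. Between stages, a feedback policy announces which cell of a partition contains each player's bid, and every cell has a cheapest bid. Suppose there are two stages and the priors are atomless, with supports reaching down to zero. We show that in every Bayes–Nash equilibrium, under every such policy, nobody sends a costly signal and the outcome is that of the one-shot auction. The priors may differ and strategies may be mixed. With two stages and arbitrary priors, in every perfect Bayesian equilibrium in cheapest bids, feedback can alter only those total bids that do not exceed the mass of the largest atom. With two stages and identical priors, every Bayes–Nash equilibrium yields the one-shot payoffs and revenue, which contains the irrelevance theorem of Goel, Yan and Zeidel. For atomless priors and countable partitions, irrelevance extends to any number of stages, in every perfect Bayesian equilibrium in cheapest bids with atomless beliefs.

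## 1 Introduction

Contestants rarely know how strong their rivals are. A firm in a patent race does not know what the patent is worth to its competitor, and a programmer in a tournament does not know how able the other finalist is. Interim feedback then seems to give early effort two purposes. A visible early investment is a commitment that may deter the rival, and it is a signal that may change what the rival believes. An organizer would like to know how to use these effects.

Goel, Yan and Zeidel [8], henceforth GYZ, study partition feedback in a two-stage all-pay auction with a commonly known prize value. They prove that payoffs and revenue do not depend on the policy, in every sequential equilibrium with pure first-stage bids. Their players have no private types to signal, and they close by suggesting that private types could make early bids matter more.

This paper shows that continuously distributed private values make early bids matter less. Consider two stages and any two atomless priors whose supports reach down to zero. Under every policy in the GYZ class, and in every Bayes–Nash equilibrium, both players send the same signal as a bid of zero. Nothing is learned, and the joint distribution of values and total bids is that of the one-shot auction. This is not an instance of revenue equivalence, which takes the allocation as given. The point is that feedback cannot change the allocation.

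Theorem 1 also covers arbitrary priors: in any perfect Bayesian equilibrium in cheapest bids, feedback moves revenue by at most twice the mass of the largest atom. Theorem 2 shows that identical priors, with or without atoms, give the one-shot payoffs and revenue in every Bayes–Nash equilibrium. The GYZ theorem is the case of a point mass. Theorem 3 extends the atomless result to any number of stages, for countable partitions and perfect Bayesian equilibria in cheapest bids with atomless beliefs.

The proof has two steps. First, if a player uses two signals, the costlier one must make him look at least as strong throughout the range of values where competition takes place. It therefore weakly raises the price of a sure win, whatever signal the rival sends. The highest type who uses the costlier signal tolerates this only if the price is unchanged. It follows that the rival's payoffs do not depend on the signal, and that at most one player ever sends a costly one. Second, deterrence is too expensive. If a player sinks a bid against a rival with an atomless value distribution, then some type who does so would prefer to wait, whatever belief waiting induces.

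### Literature review

Besides GYZ, the closest result is due to Pavlov [14]. He shows that pre-play cheap talk, even through a mediator, does not change payoffs in the two-bidder all-pay auction with independent private values and no reserve price. Here signals are sunk bids that count toward winning. They give a head start, and low types cannot imitate them for free, so neither result implies the other. Our uniqueness proof for the last stage borrows his observation that the static auction is strategically zero-sum.

Early bids do carry information in other dynamic auctions. Avery [3] obtains jump bidding in English auctions. Hörner and Sahuguet [11] obtain bluffing and sandbagging when a sunk opening bid must be matched by a rival who wishes to stay in. In the GYZ game, moves are simultaneous and a player can wait without forfeiting. Hirata [10] and Konrad and Leininger [13] study early bids in all-pay auctions with known asymmetric values. Feedback design under other contest technologies is studied by Aoyagi [2], Ederer [5], who allows private abilities, Ely et al. [6], and Hinnosaar [9].

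The one-shot auction was solved by Amann and Leininger [1] for smooth priors, and by Zheng [15] and Ding [4] for general distributions. Kirkegaard [12] adds head starts. Lemma 1 is a version of these solutions. We prove it in full because posteriors may have atoms and gaps at the same time as one player has a head start.

Section 2 sets up the model, Section 3 contains the results, and Section 4 concludes. Lemmas and propositions are proved in the appendix.

## 2 Model

### 2.1 All-pay auction with private values

Player $i\in\{1,2\}$ privately knows his value $v_i$. Values are independent, with distributions $F_1,F_2$ on $(0,1]$. Supports are taken in $[0,1]$. Let $\alpha$ be the largest mass that either prior puts on a single point.

In each stage $k=1,\dots,T$, the players simultaneously choose bids $b_{ik}\ge0$. The larger total $b_i=\sum_k b_{ik}$ wins, with ties broken by a fair coin. Player $i$ receives $v_i$ if he wins and pays $b_i$ in any case. Dividing his payoff by $v_i$ gives the equivalent model with a common prize and private abilities. Unless stated otherwise, $T=2$.

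### 2.2 Feedback policy

A *feedback policy* specifies a partition of $[0,\infty)$ for each player and each stage $k<T$. After the stage, the cell containing each player's bid is announced. We keep the assumption of GYZ.

**Assumption 1.** Every cell contains its infimum, and the map from a bid to the minimum of its cell is Borel.

No feedback, full feedback and cutoff feedback all qualify. (GYZ cap stage bids at 1. Larger bids are never useful, so their equilibria remain equilibria here once $(1,\infty)$ is added to the cell containing 1.)

We identify a signal with the cheapest bid in its cell, and call the signal $0$ *null*. A player *commits* when he sends any other signal. His *floor* is the sum of his signals so far, which is the publicly known lower bound on his total.

### 2.3 Equilibrium

Strategies are measurable and may be mixed. In a *Bayes–Nash equilibrium*, each player's strategy is optimal for almost every value.

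Any strategy can be replaced by one that sends the same signals with cheapest bids and pays the balance in the last stage. This changes no payoff against any opposing strategy. A *perfect Bayesian equilibrium (PBE) in cheapest bids* consists of such strategies and of beliefs $G_1^h,G_2^h$ on $(0,1]$ at every public history $h$. Following Fudenberg and Tirole [7], we require:

1. Beliefs start at the priors. The updated belief about $i$ depends only on $h$ and on $i$'s new signal. It is a version of the conditional distribution of $v_i$ given that signal, computed from $G_i^h$ and $i$'s strategy.
2. After every $h$, the continuation strategies form a Bayes–Nash equilibrium for independent values drawn from $G_1^h$ and $G_2^h$.

Beliefs after unexpected signals are arbitrary. Every such PBE is a Bayes–Nash equilibrium of the original game. The restriction to cheapest bids excludes hidden overbids that tie a player's hands off the equilibrium path. It is vacuous under full feedback.

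### 2.4 Total equilibrium bids

The *outcome* of an equilibrium is the distribution of $(v_1,v_2,b_1,b_2)$, and *revenue* is $\mathbb E[b_1+b_2]$. Let $V_i(v)$ be the supremum of the payoffs available to player $i$ with value $v$ against the rival's strategy. The benchmark is the *one-shot auction*, $T=1$, whose equilibrium outcome is unique by Lemma 1.

## 3 Theoretical Results

### 3.1 Irrelevance results

**Theorem 1.** *Let $T=2$, and take any priors and any policy satisfying Assumption 1. Consider either*

*(i) any Bayes–Nash equilibrium, provided $0$ lies in the support of both priors, or*

*(ii) any PBE in cheapest bids.*

*If the priors are atomless, then almost surely nobody commits, and the outcome is that of the one-shot auction.*

*In general, there is $c\in[0,\alpha]$ such that $(v_1,v_2,\max\{b_1,c\},\max\{b_2,c\})$ has the same distribution as in the one-shot auction. Revenue is within $2\alpha$ of its one-shot level, and the payoff of every value in the support is within $\alpha$ of its one-shot level.*

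When the priors coincide, atoms do not affect payoffs and no support condition is needed.

**Theorem 2.** *Let $T=2$ and $F_1=F_2$. Under any policy satisfying Assumption 1, every Bayes–Nash equilibrium yields the one-shot revenue and gives almost every value its one-shot payoff. Almost surely nobody commits, unless the lowest point of the support is an atom.*

To prove these results, we solve the last stage and then determine which signals can precede it.

### 3.2 Last stage bidding

For a distribution $G$ on $(0,1]$, let $m=\min\operatorname{supp}G$ and define, for $v>0$ and $t\ge0$,
$$\tau(v)=\int_{(v,1]}\frac{dG(z)}{z},\qquad L=\tau(0+)\in(0,\infty],$$
$$A(t)=\inf\{v>0:\tau(v)\le t\},\qquad q(t)=\int_t^\infty A(s)\,ds.$$
Both $\tau$ and $A$ are nonincreasing and right-continuous, and
$$A(t)\le v\iff\tau(v)\le t.\tag{1}$$
For $t<L$, $A(t)$ is a positive point of the support of $G$. For $t\ge L$ it is zero.

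By (1), $A$ carries Lebesgue measure on $[0,L)$ to $dG(v)/v$. We can therefore generate a value from $G$ by drawing an *index* $t$ with density $A(t)$ and setting $v=A(t)$. Low indices are high values, and $q(t)$ is the probability of an index above $t$. We set $A(\infty)=q(\infty)=0$ and write $\wedge$ for minimum.

Let $\Gamma(G_1,x;G_2,y)$ be the one-shot auction with value distributions $G_1,G_2$ and constraints $b_1\ge x$, $b_2\ge y$. Totals are paid in full. For $x\ge y$, put
$$\sigma=\inf\{t\ge0:q_1(t)A_2(t)\le x-y\},\qquad B(t)=\max\{x,y\}+\int_t^\sigma A_1A_2\quad(0\le t\le\sigma).$$
The inequality defining $\sigma$ holds exactly for $t\ge\sigma$. We have $\sigma\le L_1\wedge L_2$, with equality if $x=y$. If $x>y$, then $\sigma<\infty$ and $q_1(\sigma)>0$. For $y\ge x$, exchange the players here and in the next lemma. When $x=y$, both labelings apply.

**Lemma 1.** *Let $x\ge y$. The game $\Gamma$ has a unique equilibrium outcome. A player with index $t$ bids a total of $B(t)$ if $t<\sigma$, and his floor otherwise.*

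*Let $\varphi_i(v)$ be the supremum of the payoffs available to value $v\ge0$ against the equilibrium bids of the rival $j$, and let $g_i(t,v)=vq_j(t)-B(t)$.*

*(a) We have*
$$\varphi_1(v)=\max_{t\le\sigma}g_1(t,v),\qquad \varphi_2(v)=\max\Big\{-y,\ \max_{t\le\sigma}g_2(t,v)\Big\}.$$
*The function $g_i(\cdot,v)$ is maximized at $t\wedge\sigma$ if $v=A_i(t)$ or $t=\tau_i(v)$, and at $\sigma$ if $v\le m_i$.*

*(b) The functions $\varphi_i$ are convex, with $\varphi_1(0)=-x$ and $\varphi_2(0)=-y$. At $v>0$ they have subgradients*
$$Q_1(v)=q_2(\tau_1(v)\wedge\sigma),\qquad Q_2(v)=q_1(\tau_2(v))\,\mathbf 1\{v\,q_1(\tau_2(v))>x-y\}.$$
*Moreover, $Q_2(v)>0$ only if $\tau_2(v)\le\sigma$.*

*(c) We have $\varphi_2(v)=-y$ for $v\le A_2(\sigma)$. At most one of the inequalities $\varphi_1(m_1)>-x$ and $\varphi_2(m_2)>-y$ holds.*

Thus $B(0)$ is the price of a sure win, and $\varphi_i(v)=v-B(0)$ for large $v$.

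### 3.3 Equilibrium characterization

Fix initial floors $x_0,y_0$. They are zero when $T=2$, and general initial floors are needed in Section 3.4. A *signal profile* consists of independent random floors $x\ge x_0$ and $y\ge y_0$, with measurable beliefs $G^x$ about player 1 and $H^y$ about player 2. Let $\varphi_i^{x,y}$ be the payoff functions of $\Gamma(G^x,x;H^y,y)$, and put
$$\Phi_1^x(v)=\mathbb E_y\,\varphi_1^{x,y}(v),\qquad \Phi_2^y(v)=\mathbb E_x\,\varphi_2^{x,y}(v).$$
Objects derived from $G^x$ carry the superscript $x$.

**Definition 1.** A signal profile is *incentive compatible* if there is a probability-one set of floors, called *regular*, such that
$$\Phi_1^x(v)\ge\max\{\Phi_1^{\tilde x}(v),-x_0\}\quad\text{for all regular }x,\tilde x\text{ and all }v\in\operatorname{supp}G^x,$$
and likewise for player 2.

**Lemma 2.** *Take a Bayes–Nash equilibrium with $T=2$, and let $G^x,H^y$ be its posteriors. For almost every $(x,y)$, play has the equilibrium outcome of $\Gamma(G^x,x;H^y,y)$. For almost every $x$,*
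$$\Phi_1^x\le V_1\text{ everywhere, with equality on }\operatorname{supp}G^x,\tag{2}$$
*and likewise for player 2. Hence the signal profile is incentive compatible, with the floors satisfying (2) as the regular ones.*

The next proposition is the core of the paper. It holds for arbitrary distributions, and it does not assume that signals are monotone in values.

**Proposition 1.** *In an incentive compatible signal profile:*

*(a) Let $x<x'$ be regular. For almost every $y$, we have $\varphi_2^{x,y}=\varphi_2^{x',y}$, and $A^{x'}\ge A^x$ on $[0,\sigma')$, where $\sigma'$ belongs to the game after $(x',y)$. The symmetric statement holds for player 2's signals.*

*(b) At least one of the events $x>x_0$ and $y>y_0$ has probability zero.*

GYZ find that one player bids zero in the first stage. Part (b) shows that one player always sends the null signal, for all priors and all mixed equilibria. The next proposition restrains the other player.

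**Proposition 2.** *Compare $\Gamma(G,x;G_2,y)$ with $\Gamma(G',x';G_2,y)$, marking objects of the second game with primes. Suppose $x'>\max\{x,y\}$ and $\varphi_1'\ge\varphi_1$ on $\operatorname{supp}G'$. Then $\sigma'<\sigma$, $B\ge B'$ on $[0,\sigma']$, and*
$$A_2(t)=\frac{x'-y}{q'(\sigma')}\quad\text{for all }t\in[\sigma',\sigma).$$
*In particular, $G_2$ has an atom.*

The belief $G$ attached to the lower floor is arbitrary. Against an atomless rival, no belief is threatening enough to sustain a preemptive bid.

Now suppose that, in a two-stage equilibrium, player 1 commits with positive probability. By Proposition 1, player 2 does not, so the last stage is $\Gamma(G^x,x;F_2,0)$. Denote its objects by $\sigma^x$ and $B^x$, and let subscripts $1,2$ on $A,q,\tau,L$ refer to the priors. Player 2 has the same payoff function $\varphi_2$ after every regular $x$. Define
$$w=\max\{v:\varphi_2(v)=0\},\qquad u=\tau_2(w),\qquad \bar u=\tau_2(w-).$$
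Here $w>0$, because values below a positive floor $x$ earn nothing. Also $A_2=w$ on $[u,\bar u)$ and $w(\bar u-u)=F_2(\{w\})$.

**Lemma 3.** *In this situation, every regular $x$ satisfies*
$$u\le\sigma^x\le\bar u,\qquad A^x=A_1\text{ on }[0,u),\qquad q^x(u)=q_1(u)>0.$$
*If $x=0$ is regular, then $L^0\le\bar u$.*

**Proof of Theorem 1.** If nobody commits, the posteriors are the priors and Lemma 2 gives the one-shot outcome, with $c=0$. Otherwise we may assume the situation of Lemma 3. Put $c=wq_1(u)>0$.

*Step 1: a cheap alternative.* For every $\varepsilon>0$ there are $z<\varepsilon$ and a belief $\mu$ such that $V_1$ is at least player 1's payoff function in $\Gamma(\mu,z;F_2,0)$.

In case (ii), take $z=0$ and the belief that follows the null signal. In case (i), every regular floor satisfies $0\le\Phi_1^x(m^x)\le m^x-x$. Values below $\varepsilon$ have positive probability, so some regular floor $z$ is below $\varepsilon$. Take $\mu=G^z$ and use (2).

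*Step 2: $c\le\alpha$.* Fix a regular $x>0$, and take $(\mu,z)$ from Step 1 with $z<x$. Write $\sigma^\mu,B^\mu$ for the alternative game. By (2), Proposition 2 applies with $(G^x,x)$ as the primed pair. So $A_2$ equals $a=x/q^x(\sigma^x)$ on the nonempty interval $[\sigma^x,\sigma^\mu)$.

After signal $x$, player 2's value $a$ earns zero by Lemma 1(c). Any $v>a$ earns at least $vq^x(\sigma^x)-x>0$. Hence $a=w$ and $\sigma^\mu\le\bar u$. By Lemma 3,
$$B^x(u)=x+w\,[q^x(u)-q^x(\sigma^x)]=c.$$
By Proposition 2, and since values are at most 1,
$$c\le B^\mu(u)\le z+w(\bar u-u)=z+F_2(\{w\}).$$
As $z$ can be arbitrarily small, $c\le\alpha$. This is impossible for atomless priors, which proves the first assertion.

*Step 3: the one-shot auction also has bid $c$ at index $u$.* Value $m^x$ weakly prefers $x$ to the alternative, so
$$m^xq_2(\sigma^x)-x\ \ge\ m^xq_2(\sigma^\mu)-z\ \ge\ m^xq_2(\bar u)-z.$$
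Letting $z\to0$ gives
$$m^xw(\bar u-\sigma^x)\ \ge\ x=wq^x(\sigma^x)\ \ge\ wm^x(L^x-\sigma^x).$$
Since $m^x\ge x>0$, we get $L^x\le\bar u$. Lemma 3 gives the same bound for $x=0$. Therefore $L_1=\mathbb E L^x\le\bar u\le L_2$. The one-shot auction thus has $\sigma=L_1$, and its bid at index $u$ is $w\int_u^{L_1}A_1=c$. The same calculation gives $B^0(u)=c$ if $0$ is regular.

*Step 4: outcomes.* After every regular $x$, and in the one-shot auction, index $t<u$ of player $i$ has value $A_i(t)$ and bids $c+\int_t^uA_1A_2$. All other indices bid at most $c$, and their values make up the rest of $F_i$ once we average over $x$. So each pair $(v_i,\max\{b_i,c\})$ has its one-shot distribution. Player 2's pair has this distribution conditional on almost every $x$, so the two pairs are independent.

It follows that each expected total is within $c$ of its one-shot level. Finally, in all these games $\varphi_i(v)$ lies between $\max_{t\le u}g_i(t,v)$ and that number plus $c$, and this maximum is the same in all of them. With (2) and continuity, this gives the payoff bound. ∎

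**Proof of Theorem 2.** We may again assume the situation of Lemma 3, and we drop the subscripts on the common prior $F$. Since $A^x=A>w$ on $[0,u)$, we have $\tau^x(w)\ge u$. Since $\mathbb E\tau^x(w)=\tau(w)=u$, equality holds almost surely. Thus $A^x\le w$ on $[u,\infty)$ for almost every $x$. Consider such a regular $x$.

Suppose $x>0$. As $A=w$ on $[u,\sigma^x)$, we have $q^x(\sigma^x)\ge q(\sigma^x)$. Value $m^x$ earns at least zero and $\varphi_2(w)=0$, so
$$m^xq(\sigma^x)\ \ge\ x\ \ge\ wq^x(\sigma^x)\ \ge\ wq(\sigma^x).$$
Here $q(\sigma^x)>0$ because $x>0$, and $m^x\le w$ because $u<L^x$. Hence $m^x=w$, $A^x=w$ on $[u,L^x)$, and $x=wq(\sigma^x)$.

Suppose $x=0$. Then
$$q(u)=q^0(u)\le w(L^0-u)\le F(\{w\})\le q(u),$$
so again $A^0=w$ on $[u,L^0)$.

Almost all posteriors therefore coincide. They equal $F$, whose lowest point $w$ is an atom. For $x>0$ we have $x=\int_{\sigma^x}^LA^2$, so $B^x$ is the one-shot bid function on $[0,\sigma^x]$. Indices below $\sigma^x$ earn their one-shot payoffs. All other indices have value $w$ and earn zero, as they do in the one-shot auction. In both games a highest value wins. Revenue is $\mathbb E\max\{v_1,v_2\}$ minus the expected payoffs, so it too is unchanged. ∎

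### 3.4 More than two stages

**Theorem 3.** *Let $T\ge2$ and let the priors be atomless. Take a policy satisfying Assumption 1 whose partitions in stages $1,\dots,T-2$ are countable. Consider any PBE in cheapest bids whose beliefs at the start of stages $1,\dots,T-1$ are atomless. Then almost surely nobody ever commits, and the outcome is that of the one-shot auction.*

The condition on beliefs holds automatically at histories of positive probability. It holds at all the required histories if beliefs are setwise limits of Bayesian beliefs from perturbed strategies that give every signal in stages $1,\dots,T-2$ positive probability.

**Proof.** At a public history $h$, let $\varphi_i^h$ be the payoff function of $\Gamma$ with the current beliefs and floors. Let $V_i^h(v)$ be the supremum of player $i$'s continuation payoffs, counting past bids as costs. We show by backward induction that
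$$V_i^h\ge\varphi_i^h\text{ everywhere, with equality on }\operatorname{supp}G_i^h.\tag{3}$$
In stage $T$ this is Lemma 1.

Take an earlier $h$ with floors $x_0,y_0$, and assume (3) at its successors. Current play and the updated beliefs form a signal profile. By moving to floor $x$, any value $v$ can come arbitrarily close to $\Phi_1^x(v)$. Before stage $T-1$, this involves choosing a continuation for each of countably many $y$. In stage $T-1$, it follows as in Lemma 2.

By (3) and optimality at the successors, almost every value that does choose $x$ earns exactly $\Phi_1^x(v)$. So (2) holds with $V_1^h$ in place of $V_1$, and likewise for player 2. Never bidding again guarantees $-x_0$ and $-y_0$ respectively. The profile is therefore incentive compatible.

If nobody commits at $h$, beliefs and floors are unchanged and (3) follows. Otherwise, by Proposition 1, we may assume that only player 1 commits. The belief about player 2 remains $G_2^h$, to which the subscript 2 now refers.

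Let $\mu$ be the belief after player 1's null signal. By induction, $V_1^h$ is at least his payoff function in $\Gamma(\mu,x_0;G_2^h,y_0)$. Since $G_2^h$ is atomless, Proposition 2 shows that every regular $x$ satisfies $x\le\max\{x_0,y_0\}$. Thus
$$\text{a regular commitment satisfies }x_0<x\le y_0.\tag{4}$$
It remains to check that such a commitment changes nothing.

Fix a regular $x>x_0$. Then $\varphi_1^{x,y_0}(m^x)\ge-x_0>-x$, so the subgradient in Lemma 1(b) is positive at some $v<m^x$, where $\tau^x(v)=L^x$. That lemma, with the players exchanged, gives $\sigma^x=L^x<L_2$. Part (a) then gives
$$m^xq_2(L^x)-y_0\ge-x_0.\tag{5}$$

For every regular $\tilde x$, player 2's subgradient is $q^{\tilde x}(\tau_2(v)\wedge\sigma^{\tilde x})$. Because $G_2^h$ is atomless, $\tau_2$ is continuous and its range contains $[0,L_2)$. By Proposition 1(a), the function $t\mapsto q^{\tilde x}(t\wedge\sigma^{\tilde x})$ on $[0,L_2)$ does not depend on $\tilde x$. For $\tilde x=x$ it is $q^x$, which reaches zero before $L_2$. Hence $q^{\tilde x}=q^x$ for every regular $\tilde x$, and all regular posteriors equal $G_1^h$.

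By (5), $A^x(t)q_2(t)>y_0-x_0$ for $t<L^x$. So the game $\Gamma$ at $h$ also has $\sigma=L^x$, and it has the same bid function $B$. It follows that
$$\varphi_2^h=\varphi_2^{x,y_0},\qquad \varphi_1^h=\max\{-x_0,\varphi_1^{x,y_0}\}.$$
Together with (2), Proposition 1(a) and $V_1^h\ge-x_0$, this proves (3).

Finally, (4) rules out commitment whenever the floors are equal. They start at zero, so on the equilibrium path they stay at zero and beliefs stay at the priors. The last stage is the one-shot auction. ∎

### 3.5 Existence and the role of the assumptions

Equilibria of the kind described in the three theorems exist.

**Proposition 3.** *For any $T$, any priors and any policy satisfying Assumption 1, there is a PBE in cheapest bids in which nobody commits and beliefs always equal the priors.*

*Atoms can make feedback matter.* Let the values be known, with $v_1=1$ and $v_2=1/2$. One-shot revenue is $3/8$. With a cutoff at $1/2$, there is a PBE in which player 1 bids $1/2$ at once and player 2 never bids. Player 1 earns $1/2$ whether he commits or waits, and revenue is $1/2$. Preemption of this kind is familiar under complete information [10, 13].

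Theorem 1 shows that this gain is fragile. Spread each value over an arbitrarily short interval, without atoms. Then every PBE in cheapest bids has the one-shot outcome, with revenue close to $3/8$. In the same way, the GYZ equilibria with a positive first-stage bid disappear under any atomless perturbation by independent private values.

*The support condition in Theorem 1(i) cannot be dropped.* Let $v_1$ be uniform on $[2/3,1]$ and $v_2$ uniform on $(0,1/3]$, with a cutoff at $1/2$. In one Bayes–Nash equilibrium, player 1 always commits, and player 2 bids nothing but threatens to bid 1 after a null signal. Sequential rationality removes this threat.

## 4 Conclusion

In the two-stage, two-player all-pay auction with atomless private values, partition feedback produces neither deterrence nor signaling. This holds in every PBE in cheapest bids, and in every Bayes–Nash equilibrium if the priors are identical or both reach down to zero. The prediction is sharper than under a known common value, and it could be tested by adding private values to the GYZ experiment: nobody should cross a cutoff, and first-stage bids under full feedback should be zero.

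Several cases are not covered. The proofs use two players and a public, deterministic signal of each player's own bid, so they say nothing about rank feedback, noisy feedback or larger contests. With three or more stages, we do not know whether irrelevance extends to all Bayes–Nash equilibria, or to beliefs with atoms at intermediate stages.

## References

[1] E. Amann and W. Leininger (1996). Asymmetric all-pay auctions with incomplete information: the two-player case. *Games and Economic Behavior* 14, 1–18.

[2] M. Aoyagi (2010). Information feedback in a dynamic tournament. *Games and Economic Behavior* 70, 242–260.

[3] C. Avery (1998). Strategic jump bidding in English auctions. *Review of Economic Studies* 65, 185–210.

[4] Y. Ding (2026). An explicit solution for the two-bidder all-pay auction with arbitrary type distributions. arXiv:2609.14041.

[5] F. Ederer (2010). Feedback and motivation in dynamic tournaments. *Journal of Economics & Management Strategy* 19, 733–769.

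[6] J. Ely, G. Georgiadis, S. Khorasani and L. Rayo (2023). Optimal feedback in contests. *Review of Economic Studies* 90.

[7] D. Fudenberg and J. Tirole (1991). Perfect Bayesian equilibrium and sequential equilibrium. *Journal of Economic Theory* 53, 236–260.

[8] S. Goel, Y. Yan and J. Zeidel (2025). Feedback in dynamic contests: theory and experiment. arXiv:2510.23178.

[9] T. Hinnosaar (2024). Optimal sequential contests. *Theoretical Economics* 19, 207–244.

[10] D. Hirata (2014). A model of a two-stage all-pay auction. *Mathematical Social Sciences* 68, 5–13.

[11] J. Hörner and N. Sahuguet (2007). Costly signalling in auctions. *Review of Economic Studies* 74, 173–206.

[12] R. Kirkegaard (2012). Favoritism in asymmetric contests: head starts and handicaps. *Games and Economic Behavior* 76, 226–248.

[13] K. Konrad and W. Leininger (2007). The generalized Stackelberg equilibrium of the all-pay auction with complete information. *Review of Economic Design* 11, 165–174.

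[14] G. Pavlov (2023). Correlated equilibria and communication equilibria in all-pay auctions. *Review of Economic Design*, doi:10.1007/s10058-023-00333-x.

[15] C. Z. Zheng (2019). Necessary and sufficient conditions for peace: implementability versus security. *Journal of Economic Theory* 180, 135–166.

## A Proofs for Section 3 (Theoretical Results)

### Proof of Lemma 1

*Payoffs.* Fix the stated strategies. For $t<\sigma$, the total $B(t)$ wins with probability $q_j(t)$ and pays $g_i(t,v)$. Totals decreasing to $x$ pay $g_i(\sigma,v)$ in the limit. The total $x$ itself pays at most this amount. Totals above $B(0)$ pay less than $g_i(0,v)$, and player 2's totals below $x$ lose for sure. This gives the formulas in (a). The maximizers follow from
$$\partial_t g_i(t,v)=(A_i(t)-v)A_j(t)\quad\text{for almost every }t.$$

*Optimality.* Player 1's indices $t<\sigma$ attain the maximum. His indices $t\ge\sigma$ earn exactly $g_1(\sigma,v)$, because either $x>y$, or $x=y$ and $\sigma=L_2$. In both cases a tie at $x$ has probability zero.

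For player 2, an index $t<\sigma$ has $A_2(t)q_1(s)>x-y$ for all $s\in(t,\sigma)$. Hence
$$g_2(t,A_2(t))\ge g_2(\sigma,A_2(t))\ge-y,$$
and $B(t)$ is optimal. If $v\le A_2(\sigma)$, then $g_2(\cdot,v)$ is maximized at $\sigma$, where it is at most $-y$. So the floor is optimal and $\varphi_2(v)=-y$. The strategies form an equilibrium.

*Part (b).* Each $\varphi_i$ is a maximum of affine functions, and the slope of a maximizing one is a subgradient. This gives $Q_1$. For $Q_2$, put $t=\tau_2(v)$ and use (1).

- If $t>\sigma$, then $v<A_2(\sigma)$. So $vq_1(t)\le x-y$ and $\varphi_2(v)=-y$.
- If $t<\sigma$, then $v\ge A_2(t)$. So $vq_1(t)>x-y$ and $g_2(t,v)\ge-y$.
- If $t=\sigma$, then $g_2(t,v)>-y$ exactly when $vq_1(t)>x-y$.

*Part (c).* The first claim was shown above. If $\varphi_1(m_1)+x=m_1q_2(\sigma)$ is positive, then $\sigma<L_2$. So $m_2\le A_2(\sigma)$ and $\varphi_2(m_2)=-y$.

*Uniqueness.* Let $\beta^*$ be the equilibrium above and $\beta$ any other. Player 1 maximizes, and player 2 minimizes,
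$$J=\Pr[1\text{ wins}]-\mathbb E\frac{b_1-x}{v_1}+\mathbb E\frac{b_2-y}{v_2}.$$
Both expectations are at most 1 for equilibrium strategies. Therefore
$$J(\beta_1^*,\beta_2)\le J(\beta_1,\beta_2)\le J(\beta_1,\beta_2^*)\le J(\beta_1^*,\beta_2^*)\le J(\beta_1^*,\beta_2),$$
so $\beta_i^*$ and $\beta_j$ are best responses to each other. In particular, $\beta_j$ never bids above $B(0)$.

Let $p(t)$ be the probability that $B(t)$ wins against $\beta_j$. For $t<s$ in a full-measure subset of $(0,\sigma)$, optimality of $\beta_i^*$ gives
$$A_i(s)[p(t)-p(s)]\le B(t)-B(s)\le A_i(t)[p(t)-p(s)].$$
So the monotone function $p$ is locally Lipschitz on $(0,\sigma)$, with derivative $-A_j$ almost everywhere. Comparison with totals just above $B(0)$ gives $A_i(t)[1-p(t)]\le B(0)-B(t)$, so $p(0+)=1$. Hence $p=q_j$ on $(0,\sigma)$.

This determines the distribution of $b_j$ above $x$. The remaining mass is at $j$'s floor: if $x>y$, no total in $(y,x]$ is a best response to $\beta_1^*$, which has an atom at $x$. Finally, optimal totals are nondecreasing in values, so the marginals determine the joint distribution of $(v_j,b_j)$. ∎

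### Proof of Lemma 2

The floors $x,y$ are independent. Given $(x,y)$, the pairs $(v_1,b_1)$ and $(v_2,b_2)$ are independent, with value distributions $G^x$ and $H^y$.

Player 1 can send signal $x$ by bidding exactly $x$, and then choose any total of at least $x$ after seeing $y$. Since winning probabilities are monotone, a nearly optimal total can be chosen from the countable set $x+\mathbb Q_{\ge0}$, and hence measurably. His equilibrium total must therefore be almost surely optimal among all totals of at least $x$. The same holds for player 2, so Lemma 1 applies for almost every $(x,y)$.

For almost every $x$, the same deviation shows that $V_1(v)\ge\Phi_1^x(v)$ for all $v$. The equilibrium payoff conditional on $(v_1,x)$ is $\Phi_1^x(v_1)$, and its expectation given $v_1$ is $V_1(v_1)$. So the two are equal almost surely. Both functions are 1-Lipschitz, so equality extends to $\operatorname{supp}G^x$. Since $V_1\ge0$, incentive compatibility follows. ∎

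### Proof of Proposition 1

Fix regular $x<x'$. Write $A,q,\tau,L$ for the objects of $G^x$ and $A',q',\tau',L'$ for those of $G^{x'}$. Given $y$, write $A_2,q_2,\tau_2,L_2$ for those of $H^y$. The symbols $\sigma,B,\varphi_i,Q_i$ refer to the game after $(x,y)$, and their primed versions to the game after $(x',y)$. Define
$$\rho(y)=\begin{cases}\sigma'&\text{if }y\le x',\\ \max\{\sigma,\sigma'\}&\text{if }y>x',\end{cases}\qquad R=\operatorname*{ess\,sup}_y\rho(y).$$

**Step 1: the costlier signal has the stronger posterior.** We claim that
$$A'\ge A\text{ on }[0,R\wedge L'),\qquad q'\le q\text{ on }[0,R].\tag{6}$$
Let $t_0=\inf\{t:q'(t)\ge q(t)+x'-x\}$, which may be infinite. Suppose that $A'(t)<A(t)$ for some $t<R\wedge L'\wedge t_0$. Put $a'=A'(t)$ and $a=A(t)$. These values lie in the supports of $G^{x'}$ and $G^x$ respectively. Adding their incentive constraints gives
$$\mathbb E_y\int_{a'}^{a}[Q_1'(v)-Q_1(v)]\,dv\le0.\tag{7}$$
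For $v\in(a',a)$, (1) gives $\tau'(v)\le t<\tau(v)$. We check that the integrand is nonnegative.

*Case 1: $y\le x$ and $\sigma\le t$.* Since $\sigma<t_0$ and $A_2\le1$,
$$q'(\sigma)A_2(\sigma)\le q(\sigma)A_2(\sigma)+x'-x\le x'-y.$$
So $\sigma'\le\sigma$, and $Q_1'(v)\ge q_2(\sigma)=Q_1(v)$. Note that $\rho(y)\le t$ in this case.

*Case 2: all other $y$.* Here $Q_1(v)\le q_2(s)$ for some $s>t$, namely $s=\tau(v)$ if $y>x$ and $s=\tau(v)\wedge\sigma$ if $y\le x$. So $Q_1(v)\le q_2(t)$, strictly if $q_2(t)>0$.

If $y\le x'$, then $Q_1'(v)\ge q_2(t)$. If $y>x'$, the same bound holds whenever $vq_2(t)>y-x'$, and otherwise $Q_1(v)=0$. Thus $Q_1'(v)\ge Q_1(v)$.

Since $t<R$, the event $\rho(y)>t$ has positive probability. On that event we are in Case 2, and $q_2(t)>0$ because $\rho(y)\le L_2$. If also $y>x'$, then $t<\sigma$ or $t<\sigma'$, and either one implies $aq_2(t)>y-x'$. So on that event $Q_1'(v)>Q_1(v)$ for all $v$ close enough to $a$. This contradicts (7).

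Hence $A'\ge A$ on $[0,R\wedge L'\wedge t_0)$. Since $q(0)=q'(0)=1$ and $q'$ vanishes from $L'$ on, we get $q'\le q$ on $[0,R\wedge t_0]$. By continuity, $t_0$ cannot be both finite and at most $R$. This proves (6).

**Step 2: the costlier signal weakly raises the price of a sure win.** Fix $y$ with $\rho(y)\le R$. Fix $v>0$ and put $t=\tau_2(v)$. We show that $Q_2'(v)\le Q_2(v)$.

Suppose $y\le x'$ and $Q_2'(v)>0$. Then $t\le\sigma'\le R$, so $Q_2'(v)=q'(t)\le q(t)$ and $vq(t)>x'-y$. If $y\le x$, this gives $Q_2(v)=q(t)$. If $y>x$, then $Q_2(v)=q(t\wedge\sigma)\ge q(t)$.

Suppose $y>x'$. Then $Q_2'(v)=q'(t\wedge\sigma')$ and $Q_2(v)=q(t\wedge\sigma)$. If $t\wedge\sigma\le t\wedge\sigma'$, the claim follows from (6). Otherwise $\sigma'<t$ and $\sigma'<\sigma\le R$, and
$$A(\sigma')q_2(\sigma')>y-x>y-x'\ge A'(\sigma')q_2(\sigma').$$
By (6), this forces $\sigma'\ge L'$, so $Q_2'(v)=0$.

Thus $\varphi_2-\varphi_2'$ is nondecreasing. It is $0$ at $v=0$ and equals $B'(0)-B(0)$ for large $v$. Therefore $B'(0)\ge B(0)$, with equality only if $\varphi_2=\varphi_2'$.

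**Step 3: the highest type forces equality.** Let $\bar v=A'(0)$. By Lemma 1(a),
$$\varphi_1'(\bar v)=\max\{-x',\bar v-B'(0)\},\qquad \varphi_1(\bar v)\ge\max\{-x,\bar v-B(0)\}.$$
So $\varphi_1(\bar v)\ge\varphi_1'(\bar v)$ for almost every $y$, strictly when $B'(0)>B(0)$. But $\bar v\in\operatorname{supp}G^{x'}$ weakly prefers $x'$. Hence $B'(0)=B(0)$, and so $\varphi_2=\varphi_2'$, for almost every $y$. Since $\sigma'\le R\wedge L'$ almost surely, (6) completes part (a).

**Step 4: at most one player commits.** Put
$$e_1(x,y)=\varphi_1^{x,y}(\min\operatorname{supp}G^x)+x,\qquad e_2(x,y)=\varphi_2^{x,y}(\min\operatorname{supp}H^y)+y.$$
By part (a) and Fubini's theorem, $e_2$ is almost surely a function of $y$ alone. Incentive compatibility gives $\mathbb E_x e_2(x,y)\ge y-y_0$. So $e_2>0$ almost surely on $\{y>y_0\}$. Symmetrically, $e_1>0$ almost surely on $\{x>x_0\}$.

These two events are independent. If both had positive probability, $e_1$ and $e_2$ would sometimes both be positive, contrary to Lemma 1(c). ∎

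### Proof of Proposition 2

Write $A,q$ for the objects of $G$ and $A',q',m',L'$ for those of $G'$. Since $x'>y$, we have $\sigma'<L'$. Since
$$m'q_2(\sigma')-x'=\varphi_1'(m')\ge\varphi_1(m')\ge-x,$$
we also have $q_2(\sigma')>0$. So $a=A_2(\sigma')$ is positive.

For $t\le\sigma'$, the value $v=A'(t)$ lies in $\operatorname{supp}G'$, and
$$vq_2(t)-B'(t)=\varphi_1'(v)\ge\varphi_1(v)\ge vq_2(t\wedge\sigma)-B(t\wedge\sigma).$$
Hence $B(t\wedge\sigma)\ge B'(t)\ge x'>B(\sigma)$. It follows that $\sigma>\sigma'$ and $B\ge B'$ on $[0,\sigma']$.

For $v\ge a$, (1) gives $\tau_2(v)\le\sigma'$ and
$$B(\tau_2(v))-B(\sigma')=\int_0^{\sigma'}A(t)A_2(t)\,\mathbf 1\{A_2(t)\le v\}\,dt.$$
Integrating against $dv/v^2$ yields
$$I:=\int_a^\infty\frac{B(\tau_2(v))-y}{v^2}\,dv=1-q(\sigma')+\frac{B(\sigma')-y}{a}.$$
The same calculation in the primed game, with the definition of $\sigma'$, gives
$$I'=1-q'(\sigma')+\frac{x'-y}{a}\ge1.$$

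Next, $(x-y)^+\le aq(\sigma)$. Indeed, if $x>y$, then $x-y<q(t)A_2(t)\le aq(t)$ for all $t\in(\sigma',\sigma)$. Therefore
$$B(\sigma')-y=(x-y)^++\int_{\sigma'}^\sigma AA_2\le aq(\sigma').$$
So $I\le1$, and equality requires $A_2=a$ on $[\sigma',\sigma)$, since $A$ is positive there.

But $B\ge B'$ implies $I\ge I'$. Hence $I=I'=1$, which gives $A_2=a$ on $[\sigma',\sigma)$ and $x'-y=aq'(\sigma')$. The value $a$ has mass at least $a(\sigma-\sigma')>0$. ∎

### Proof of Lemma 3

For $v>w$, every subgradient of $\varphi_2$ is positive. By Lemma 1(b), $\tau_2(v)\le\sigma^x$ and $q^x(\tau_2(v))$ is such a subgradient. Letting $v\downarrow w$ shows that $u\le\sigma^x$ and that $q^x(u)$ is the right derivative of $\varphi_2$ at $w$. So $q^x(u)$ is the same for all regular $x$. It is positive, because $q^x(\sigma^x)>0$ when $x>0$.

By Proposition 1(a), the functions $A^x$ are pointwise ordered on $[0,u)$. They are right-continuous and have equal integrals there, so they coincide there. By (1), $\tau^x(v)\wedge u$ does not depend on $x$. Thus, for each $v$, either all $\tau^x(v)$ are at least $u$ or they are all equal. Since $\tau_1(v)=\mathbb E\tau^x(v)$, we get $\tau_1\wedge u=\tau^x\wedge u$. Hence $A_1=A^x$ on $[0,u)$ and $q_1(u)=q^x(u)$.

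For $0<v<w$, the subgradient of $\varphi_2$ is zero, so $vq^x(\tau_2(v))\le x$. Since $A_2(\tau_2(v))\le v$, this gives $\tau_2(v)\ge\sigma^x$. If $x=0$, it gives $\tau_2(v)\ge L^0$. Now let $v\uparrow w$. ∎

### Proof of Proposition 3

After every history, let beliefs equal the priors. Let both players bid zero before stage $T$, and follow Lemma 1 at the current floors in stage $T$. Against this strategy, an early bid only raises the deviator's own floor, say player 1's from $x$ to $x'>x$. It suffices to show that $\varphi_1'(v)\le\varphi_1(v)$ for $v=A_1(t)$ with $t<L_1$.

The beliefs in the two games agree, so (6) holds with $R=\infty$. Step 2 in the proof of Proposition 1 then gives $B'(0)\ge B(0)$.

In the primed game, value $v$ earns either $-x'<\varphi_1(v)$ or $vq_2(s)-B'(s)$, where $s=t\wedge\sigma'$. If $s\le\sigma$, then $B'(s)-B(s)=B'(0)-B(0)\ge0$, so this payoff is at most $\varphi_1(v)$.

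If $s>\sigma$, then $\sigma'>\sigma$, which is possible only when $x<y$. In that case $vq_2(s)\le A_1(\sigma)q_2(\sigma)\le y-x$ and $B'(s)\ge y$. The payoff is then at most $-x\le\varphi_1(v)$. ∎
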